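# HOW NARROW IS THE WINDOW? LATE REVERSALS OF LOCK-IN UNDER INCREASING RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian decision-maker who chooses optimally between two technologies of unknown merit eventually abandons one of them. We ask how late this can happen. We assume two-point returns that rise boundedly with adoption, independent priors with positive Lipschitz densities, and any fixed discount factor. Let $Q(t)$ be the prior probability that a given technology is adopted more than $t$ times and is then abandoned, and let $r(n)$ be the improvement still to come after $n$ adoptions.

We prove that $tQ(t)$ has a finite limit. For a technology that is *contestable* (a non-degeneracy condition), the limit is positive exactly when $\sum r(n)/\sqrt n<\infty$. The number of adoptions of the loser then has infinite mean. If both returns of a contestable technology fall short of their limits by $(\theta+o(1))n^{-\alpha}$, the tail is a power with an explicit exponent above one for $\alpha=1/2$, and a stretched exponential with an explicit constant for $\alpha<1/2$.

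## 1. INTRODUCTION

This paper is about the length of the contest between two technologies that improve with use. We study how large an installed base can be and still be overturned.

Arthur (1989) showed that increasing returns can lock a market in to one technology. David (1987) argued that the outcome can be influenced only during "narrow windows" of time. The paper on competing technologies from which we start, called the source paper below, places these ideas in a two-armed bandit with learning-by-doing. Its Proposition 2 states that, with positive probability, one technology is adopted forever and the other only finitely often. Its conclusion then appeals to David's windows. It gives no estimate of the finite number in question.

The bandit literature also establishes abandonment without dating it. Rothschild (1974) showed that an optimal player may settle on the inferior arm, Cowan (1991) studied this under increasing returns, and Brezzi and Lai (2000) showed that only one arm is played infinitely often. Recent work on improving arms (Fiandri, Metelli and Trovò, 2024) and on patient Bayesian learners (Fudenberg and He, 2026) bounds regret. We know of no earlier determination of the tail of the loser's adoptions, even with constant returns.

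We determine that tail, and find that "finitely often" cannot in general be improved to "finitely often in expectation". Table 1 gives the results for a contestable technology under the assumptions of Section 2. There $\sigma$ is a standard deviation of returns, defined in Section 2.2.

**TABLE 1. The probability of losing after more than $t$ adoptions**

| Improvement still to come | $Q(t)$ |
|---|---|
| $\sum r(n)/\sqrt n<\infty$ | $(\kappa+o(1))/t$, with $\kappa>0$ |
| $\sim\theta n^{-1/2}$ for both returns | $t^{-\lambda+o(1)}$, with $\lambda>1$ a function of $\theta/\sigma$ |
| $\sim\theta n^{-\alpha}$ for both returns, $0<\alpha<1/2$ | $\exp\left\{-(1+o(1))\dfrac{\theta^2\alpha^2\,t^{1-2\alpha}}{2(1-2\alpha)\sigma^2}\right\}$ |

Several tools are borrowed. Running minima of the Gittins index are the prevailing charges of Weber (1992). For Brownian motion and centred random walks, the exponents of square-root boundaries go back to Breiman (1967), Shepp (1967) and Greenwood and Perkins (1983), and the integral test for a moving boundary to Uchiyama (1980). In our problem the drift is unknown and the boundary is produced by optimal behaviour. Its level is set at random by the rival, so the upper bounds must hold uniformly over levels, including those at which the noise degenerates.

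Section 2 sets out the model. Section 3 contains the $1/t$ law and the lower bound. Section 4 treats slow learning, and Section 5 concludes.

## 2. THE MODEL

In each period one of two technologies, A or B, is adopted. Returns are discounted by a fixed $\delta\in(0,1)$. After $n$ previous adoptions, technology $i$ yields $H_i(n)$ with probability $\Pi_i$ and $L_i(n)$ otherwise. Outcomes are independent given $(\Pi_A,\Pi_B)$. The decision-maker knows the functions $H_i,L_i$, but not the probabilities.

**Assumption 1.** $H_i$ and $L_i$ are non-decreasing, $H_i(n)>L_i(n)$ for all $n$, and their limits $\bar H_i>\bar L_i$ are finite.

**Assumption 2.** $\Pi_A$ and $\Pi_B$ are independent, with densities $g_A,g_B$ that are positive and Lipschitz on $[0,1]$.

The source paper allows a joint density, although its use of the Gittins index requires independence. We do not need its ranking of the technologies by dispersion.

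Let $N_i\le\infty$ be the total number of adoptions of $i$, and put
$$Q_i(t)=P(t<N_i<\infty),\qquad r_i(n)=[\bar H_i-H_i(n)]+[\bar L_i-L_i(n)].$$

### 2.1. PRELIMINARIES

We fix a technology and drop its subscript. Its infinite sequence of outcomes is regarded as drawn in advance. Let $S_n$ count the high outcomes among the first $n$, and let $m_n$ be the posterior mean of $\Pi$. We write $P$ for the prior law and $P_p$ for the law given $\Pi=p$. The letters $c,C$ denote positive constants that may change from line to line.

Integrating the derivative of $p^{S+1}(1-p)^{n-S+1}g(p)$ over $[0,1]$ gives $(n+2)m_n=S_n+1+O(1)$. Hence
$$m_n=S_n/n+O(1/n).\tag{1}$$
On histories of length $n$ with $S_n=S$, the likelihood ratio of $P$ to $P_p$ is
$$M_n(p)=\frac{P(S_n=S)}{P_p(S_n=S)}.\tag{2}$$
The numerator is $1/(n+1)$ times the mean of $g$ under a Beta$(S+1,n-S+1)$ law.

Define
$$\mu_n(p)=pH(n)+(1-p)L(n),\qquad U_n(p)=(1-\delta)\sum_{k\ge0}\delta^k\mu_{n+k}(p).$$
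The function $U_n$ is affine. Its slope $s_n$ is bounded away from zero and tends to $s=\bar H-\bar L$. The Gittins index is the supremum over stopping times
$$G(n,S)=\sup_{\tau\ge1}\frac{E\left[\sum_{k<\tau}\delta^k\mu_{n+k}(m_{n+k})\mid S_n=S\right]}{E\left[\sum_{k<\tau}\delta^k\mid S_n=S\right]}.$$

**Lemma 1.** *(a) $G(n,S)=U_n(S/n)+O(1/n)$ uniformly in $S$, and $G(0,0)<U_0(1)$.*

*(b) $G(n,S)$ is non-decreasing in $S$, and $G(n+1,S+1)\ge G(n,S)$.*

*Proof.* (a) The choice $\tau=\infty$ gives $G\ge U_n(m_n)$. By (1), $|m_{n+k}-m_n|\le C(k+1)/n$. Replacing each $m_{n+k}$ by $m_n$ therefore changes the ratio by $O(1/n)$. After this replacement the returns are non-decreasing in $k$, so the ratio is at most $U_n(m_n)$. Now apply (1). Similarly,
$$G(0,0)\le U_0(1)-(1-\delta)(1-m_0)(H(0)-L(0)).$$

(b) This is the usual "stay on a winner" argument. We have $G(n,S)>z$ exactly when $\Phi_n(S)>0$, where the optimal stopping value $\Phi$ satisfies
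$$\Phi_n(S)=\max\{0,\ \mu_n(m)-z+\delta[m\Phi_{n+1}(S+1)+(1-m)\Phi_{n+1}(S)]\}$$
and $m$ is the posterior mean at $(n,S)$. Since $m$ rises with $S$, induction on finite horizons shows that $\Phi_n$ is non-decreasing.

Suppose $\Phi_n(S)>0=\Phi_{n+1}(S+1)$. Then $\Phi_{n+1}(S)=0$, so $\mu_n(m)>z$. But a high outcome raises the expected return, which forces $\Phi_{n+1}(S+1)>0$, a contradiction. ∎

### 2.2. THE ABANDONMENT OF A TECHNOLOGY

It is optimal to adopt a technology with the highest index (Gittins, 1979). The decision-maker follows this rule and resolves ties in favour of A. Write $G_i(n)$ for the index of $i$ after its first $n$ outcomes, and call $Z_i=\inf_nG_i(n)$ its *floor*.

**Lemma 2.** *Let $j$ be the rival of $i$. Then $N_i$ is either the first $n$ with $G_i(n)<Z_j$ or the first $n$ with $G_i(n)\le Z_j$. Which alternative applies depends only on the rival's sequence. Almost surely exactly one of $N_A,N_B$ is finite.*

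*Proof.* The idle technology has the smaller index and keeps it, so the smaller of the two current indices never rises.

If A is adopted at count $n$, then $G_A(n)\ge G_B(l)$ for some $l$. Suppose instead that A stops for good at count $n$. Every $G_B(l)$ then strictly exceeds the smaller index at some date, and hence exceeds its final value $G_A(n)$. Thus $N_A$ is the first $n$ with $G_A(n)<G_B(l)$ for all $l$. In the same way, $N_B$ is the first $l$ with $G_B(l)\le G_A(n)$ for all $n$.

Finally, $G_i(n)\to\bar L_i+(\bar H_i-\bar L_i)\Pi_i$ by Lemma 1(a). The two limits differ almost surely, so both technologies cannot be adopted infinitely often. ∎

The event $\mathcal C=\{N_i\ge1,\ Z_j>\bar L_i\}$ depends only on the rival's sequence. We call $i$ **contestable** if $P(\mathcal C)>0$. That is, $i$ may be tried against a rival whose floor exceeds the worst return of a mature $i$. For such a technology we define
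$$\sigma^2=\operatorname*{ess\,sup}_{\mathcal C}\ (Z_j-\bar L_i)(\bar H_i-Z_j).$$
The product is the variance of the return of a mature $i$ whose mean equals the rival's floor.

From now on we condition on the rival's sequence and put $z=Z_j$. By independence this leaves the law of $i$'s outcomes unchanged. Let $q(t)$ be the conditional probability of $\{t<N<\infty\}$, so that $Q(t)=E\,q(t)$. Only sequences with $N\ge1$ matter, and for these $L_j(0)\le z\le G(0,0)$.

Define break-even probabilities by $U_n(b_n)=z$ and $\bar L+sb=z$. They are uniformly bounded, and Lemma 1(a) gives a constant $\bar b<1$ with $b_n\le\bar b$. The sequence $\max(b_n,0)$ is non-increasing, $b_n\to b$, and
$$b_n-b=\frac{1-\delta}{s_n}\sum_{k\ge0}\delta^k\big\{b[\bar H-H(n+k)]+(1-b)[\bar L-L(n+k)]\big\}.\tag{3}$$
On $\mathcal C$ we have $0<b<1$, and $b_n-b$ lies between positive multiples of $r(n)$.

Lemma 1(a) also gives a constant $K\ge1$, independent of $z$, such that for $n\ge1$
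$$S_n\ge nb_n+K\ \Rightarrow\ G(n,S_n)>z,\qquad S_n\le nb_n-K\ \Rightarrow\ G(n,S_n)<z.\tag{4}$$

Contestability is easy to check. By Lemma 1(b) and (4), an index stays forever above any level below its initial value with positive probability: take $\Pi>\bar b$ and a long opening run of high outcomes. So the technology adopted first is contestable whenever the rival's expected first return exceeds $\bar L_i$.

We need one standard estimate. A centred random walk with steps in $[-1,1]$ and step variance $v$, started at $y\ge0$, satisfies
$$P(\text{the walk is non-negative for } n \text{ steps})\le 6(y+1)/\sqrt{nv}.\tag{5}$$
To see this, assume $h=\sqrt{nv}\ge y+1$ and stop the walk when it leaves $[0,h]$. By optional stopping it leaves at the top with probability at most $(y+1)/h$, and the mean exit time is at most $5h(y+1)/v$. Markov's inequality gives (5).

## 3. CAN AN ESTABLISHED TECHNOLOGY STILL BE OVERTURNED?

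On $\mathcal C$, put $W_n=S_n-nb$, $v=b(1-b)$ and $V=-E_bW_N$. The proof below shows that $0\le V\le K+2$.

**PROPOSITION 1.** *Under Assumptions 1 and 2, for every $\delta\in(0,1)$,*
$$\lim_{t\to\infty}tQ(t)=\kappa:=E[g(b)V;\,\mathcal C]<\infty.$$
*We have $\kappa>0$ if and only if the technology is contestable and*
$$\sum_{n\ge1}r(n)/\sqrt n<\infty.\tag{6}$$

*Proof.* There are four steps.

STEP 1. *A bound that is uniform in the rival.* Put
$$V_k(p)=E_p[S_k-kp+K+2;\ N>k],\qquad \beta=\max(b_t,1/t).$$
We claim that, for large $t$ and $0\le k\le t/2$,
$$q(t)\le C\,V_k(\beta)/t,\tag{7}$$
with $C$ independent of the rival's sequence.

On $\{N>t\}$ we have $S_n-n\beta\ge-K-1$ for all $n\le t$. This follows from (4) if $\beta=b_t$, and is trivial if $\beta=1/t$. Applying (5) from time $k$ gives
$$P_\beta(N>t)\le C\,V_k(\beta)/\sqrt{t\beta}.$$

Let $\rho$ be the first $n\ge t$ with $S_n\le n\beta+K$. Since $b_n\le\beta$ for $n\ge t$, on $\{t<N<\infty\}$ we have $\rho\le N$. On $\{N>t,\ \rho<\infty\}$ we have $|S_\rho-\rho\beta|\le K+1$.

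For $n\ge t$ we have $n\beta\ge1$, and $\beta$ is bounded away from one. Stirling's formula then gives $P_\beta(S_n=S)\ge c/\sqrt{n\beta}$ whenever $|S-n\beta|\le K+1$. By (2), $M_\rho(\beta)\le C\sqrt{\beta/t}$. Therefore
$$q(t)\le E_\beta[M_\rho(\beta);\ N>t,\ \rho<\infty]\le C\sqrt{\beta/t}\;P_\beta(N>t),$$
which proves (7). The case $k=0$ gives $tq(t)\le C$.

In the remaining steps the rival's sequence is fixed, and constants may depend on it.

STEP 2. *On $\mathcal C$, $V_n(b)$ decreases to $V$.* Under $P_b$ the walk $W$ is centred. Since $b_n\ge b$, (4) shows that $N$ is finite almost surely. The martingale property gives
$$V_{n-1}(b)-V_n(b)=E_b[W_n+K+2;\ N=n].$$
Applying (4) at time $N-1$ gives
$$W_N+K+2\ge(N-1)(b_{N-1}-b)\ge0.\tag{8}$$
Since $V_0(b)=K+2$ and $V_n(b)\ge0$, the variable $W_N$ is integrable and $V_n(b)\downarrow V\in[0,K+2]$.

STEP 3. *On $\mathcal C$, $V>0$ exactly when (6) holds.* Suppose $V>0$. By (5), $E_b\min(N,n)\le C\sqrt n$, and so
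$$E_b[(W_n+K+2)^2;\ N>n]\le C\sqrt n.$$
For a large constant $R$, paths with $W_n+K+2>R\sqrt n$ therefore contribute at most $V/2$ to $V_n(b)$. It follows that
$$P_b(N>n,\ W_n\le R\sqrt n)\ge V/(2R\sqrt n).$$
From such a state, the central limit theorem gives $W_{2n}\le-K$ with probability bounded below. Hence $P_b(n<N\le2n)\ge c/\sqrt n$ for large $n$.

On this event the left side of (8) is at least $c\,n\,r(2n)$. Summing over $n=2^l$ and using the integrability of $W_N$, we obtain $\sum_l2^{l/2}r(2^{l+1})<\infty$. As $r$ is monotone, this is (6).

Conversely, assume (6), and condition on an opening run of $n_0$ high outcomes. Then $N>n_0$ by Lemma 1(b), and $W_{n_0}=y:=n_0(1-b)$. By (4) and the monotonicity of $b_n$,
$$W_N\le K+\sum_{k=1}^N(b_k-b).$$
By (5), the conditional mean of the right side is at most
$$K+\sum_{k=1}^{n_0}(b_k-b)+C(y+K+1)\sum_{l\ge1}\frac{b_{n_0+l}-b}{\sqrt l}.$$
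This is $o(y)$ as $n_0\to\infty$, by (6) and dominated convergence. Step 2, started at time $n_0$, now gives
$$V\ge b^{n_0}\big(y-E_b[W_N\mid\text{run}]\big)>0$$
for large $n_0$.

STEP 4. *The limit.* By Step 1 and dominated convergence, it suffices to find the limit of $tq(t)$ for each sequence of the rival with $N\ge1$. Note that $V_k(p)$ is a polynomial in $p$.

Suppose first that $z\le\bar L$, so that $\beta\to0$. If the path of all low outcomes is never abandoned, then $q(t)=0$ by Lemma 1(b). If it is abandoned at count $k$, then $V_k(0)=0$, and (7) gives $tq(t)\to0$.

Suppose next that $\mathcal C$ occurs and (6) fails. Then (7) gives $\limsup tq(t)\le CV_k(b)$ for every $k$. The right side tends to $CV=0$.

Suppose finally that $\mathcal C$ occurs and (6) holds. Monotonicity gives $r(n)=o(n^{-1/2})$. By Lemmas 1(b) and 2 and by (4),
$$N=\min\{n\ge1:W_n\le\gamma_n\}$$
for a deterministic sequence $\gamma_n=o(\sqrt n)$.

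We use the following result of Denisov, Sakhanenko and Wachtel (2018, Theorem 2). For a centred random walk of step variance $v\in(0,\infty)$ and such a boundary, if $P(N>n)>0$ for all $n$, then
$$P(N>n)\sim\sqrt{2/(\pi vn)}\;E[W_n-\gamma_n;\ N>n].$$
The path of all high outcomes verifies the positivity condition. By (5) and Step 2 the last expectation tends to $V$. Hence $P_b(N>t)\sim V\sqrt{2/(\pi vt)}$.

On $\{N=n\}$ we have $W_n=o(\sqrt n)$ uniformly. By (2) and the local limit theorem, $M_n(b)\sim g(b)\sqrt{2\pi v/n}$ there. Summation by parts gives $E_b[N^{-1/2};N>t]\sim\frac12t^{-1/2}P_b(N>t)$. Thus
$$q(t)=E_b[M_N(b);\ N>t]\sim g(b)V/t.\qquad∎$$

Proposition 1 marks the limit of what can be said about the finiteness in the source paper's Proposition 2. When $\kappa>0$, the loser's number of adoptions has infinite mean. So does the date at which the monopoly is established, since that date is at least this number.

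Condition (6) covers every learning curve that saturates geometrically, and every power curve with exponent above $1/2$. As long as the technology remains contestable, such increasing returns change the constant $\kappa$ but leave the order of the tail as it is under constant returns.

## 4. SLOW LEARNING AND "NARROW" WINDOWS

We now consider a contestable technology for which
$$\bar H-H(n)\sim\theta n^{-\alpha},\qquad \bar L-L(n)\sim\theta n^{-\alpha},\qquad \theta>0,\quad 0<\alpha\le\tfrac12.\tag{9}$$
Nothing is assumed about the rival beyond Assumptions 1 and 2. Put
$$a=\theta/s,\qquad v=\max\{b(1-b),0\},\qquad v^*=\sigma^2/s^2,\qquad X_n=S_n/n-b.$$
Almost every sequence of the rival with $N\ge1$ has $v\le v^*$. By (3), uniformly in that sequence,
$$b_n-b=(a+o(1))n^{-\alpha}.\tag{10}$$

Let $\xi\in\{0,1\}$ be the next outcome. The increment of $X_n$ is $\Delta X=(\xi-S_n/n)/(n+1)$. By (1), conditionally on the first $n$ outcomes and under the prior law,
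$$|\Delta X|\le\frac1n,\qquad E\Delta X=O(n^{-2}),\qquad E(\Delta X)^2=\frac{v+O(|X_n|+1/n)}{n^2}.\tag{11}$$
These bounds are also uniform, and they include the case $b\le0$.

For $\nu\ge1$, let $He_\nu$ be the Hermite function: the solution of $h''-yh'+\nu h=0$ with $h(y)\sim y^\nu$ as $y\to+\infty$. For integer $\nu$ it is the usual polynomial. We use two classical facts. Its derivatives grow at most polynomially at $+\infty$. Its largest real zero increases continuously and strictly from $0$ to $\infty$ as $\nu$ increases from $1$.

Let $\nu(x)$ be the order for which this zero equals $x$, and put $\lambda(x)=(1+\nu(x))/2$.

**PROPOSITION 2.** *Under Assumptions 1 and 2, a contestable technology satisfying (9) with $\alpha=1/2$ has*
$$Q(t)=t^{-\lambda(\theta/\sigma)+o(1)},\qquad\text{where }\lambda(\theta/\sigma)>1.$$

*Proof.* Put $x=\theta/\sigma=a/\sqrt{v^*}$.

STEP 1. *An expansion.* Let $\mathcal A\varphi=\frac12\varphi''+\frac y2\varphi'$ and $f_\nu(y)=e^{-y^2/2}He_\nu(y)$. Direct calculation gives
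$$\mathcal Af_\nu=-\tfrac{1+\nu}2f_\nu.$$
Also, if $k>2\lambda$, then $(\mathcal A+\lambda)y^{-k}<0$ for large $y$.

Let $Y_n=X_n\sqrt{n/w}$, where $w\le1/4$ is bounded away from zero. From (11) and $|Y_n|\le C\sqrt n$ we get $|\Delta Y|\le Cn^{-1/2}$ and
$$E\Delta Y=\frac{Y_n}{2n}+O(n^{-3/2}),\qquad E(\Delta Y)^2=\frac v{wn}+O\big((1+|Y_n|)n^{-3/2}\big).$$
For smooth $\varphi$, Taylor's formula therefore gives, conditionally on the first $n$ outcomes,
$$E\varphi(Y_{n+1})=\varphi(Y_n)+\frac1n\Big[\frac v{2w}\varphi''(Y_n)+\frac{Y_n}2\varphi'(Y_n)\Big]+O(n^{-3/2}R_n).\tag{12}$$
Here $R_n$ is the supremum of $|\varphi'|+(1+|y|)|\varphi''|+|\varphi'''|$ within distance $Cn^{-1/2}$ of $Y_n$.

STEP 2. *The upper bound.* Fix $0<\lambda<\lambda(x)$. Choose $\nu$ with $\max(1,2\lambda-1)<\nu<\nu(x)$. Then choose $x'\in(0,x)$ such that $f_\nu>0$ on $[x',\infty)$. Take $k>2\lambda$ and set
$$\varphi=f_\nu+\eta y^{-k}.$$
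For small $\eta>0$ we have $(\mathcal A+\lambda)\varphi\le0$ on $[x',\infty)$. Indeed, both terms contribute negatively for large $y$, and the first dominates on a compact interval. The power term dominates $\varphi$ and its derivatives at infinity. Hence $\varphi$ is convex beyond some $y_0$, and $R_n\le C\varphi(Y_n)$.

Choose $w_0\in(0,v^*]$ with $a/\sqrt{w_0}\ge2y_0$, and let $w=\max(v,w_0)$. By (4) and (10), there is an $n_0$, independent of the rival, such that for $n\ge n_0$ the event $\{N>n\}$ implies:

- $Y_n\ge(x+x')/2$ and $Y_{n+1}\ge x'$;
- $Y_n\ge y_0$ if $w>v$.

In the second case $\varphi''(Y_n)\ge0$. In all cases, then, the bracket in (12) is at most $\mathcal A\varphi(Y_n)$. On $\{N>n\}$ we obtain
$$E\varphi(Y_{n+1})\le(1-\lambda/n+Cn^{-3/2})\,\varphi(Y_n).$$
So $d_n\varphi(Y_n)$, started at $n_0$ and stopped at $N$, is a non-negative supermartingale for a deterministic sequence $d_n$ of exact order $n^\lambda$.

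On $\{n_0<N<\infty\}$, (4) and (10) give $x'\le Y_N\le C$, so that $\varphi(Y_N)\ge c$. Optional stopping yields $E[N^\lambda;N<\infty]\le C$, uniformly in the rival. Hence $Q(t)\le Ct^{-\lambda}$.

STEP 3. *The lower bound.* Fix $\lambda>\lambda(x)$, and choose $x''>x$ with $\lambda(x'')<\lambda$. With positive probability the rival's sequence lies in $\mathcal C$ and has $a/\sqrt v<x''$. Fix such a sequence and take $w=v$.

Choose a smooth positive $\psi$ on $[x'',\infty)$ that equals $y^{-k}$ for large $y$, with $k>2\lambda$. Make $\psi''(x'')$ so negative that $(\mathcal A+\lambda)\psi<0$ near $x''$. Set
$$\varphi=f_{\nu(x'')}-\eta\psi.$$
For small $\eta>0$ we have $(\mathcal A+\lambda)\varphi>0$ on $[x'',\infty)$. The set $J=\{y>x'':\varphi(y)>0\}$ is non-empty, open, bounded, and at positive distance from $x''$.

For large $n$ and $Y_n\in J$, this strict inequality absorbs the error in (12). Thus
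$$E\varphi(Y_{n+1})\ge(1-\lambda/n)\varphi(Y_n),$$
and $\varphi(Y_{n+1})\le0$ if $Y_{n+1}\notin J$.

Take $n_0$ large and choose $S$ so that $S_{n_0}=S$ gives $Y_{n_0}\in J$. Consider the history of $S$ high outcomes followed by $n_0-S$ low ones. It has positive probability. It also has $N>n_0$, by Lemma 1(b) during the high outcomes and by (4) and (10) afterwards.

Iterating the last inequality from this history, we find that $Y_n\in J$ for all $n_0\le n\le t$ with probability at least $ct^{-\lambda}$. On that event $N>t$, by (4) and (10), and $S_t=tb+O(\sqrt t)$.

The posterior density is within constant factors of a Beta$(S_t+1,t-S_t+1)$ density. It therefore gives $\{\Pi<b\}$ a probability bounded below. When $\Pi<b$, the law of large numbers and (4) give $N<\infty$. Hence $q(t)\ge ct^{-\lambda}$, and Fatou's lemma gives $\liminf t^\lambda Q(t)>0$. ∎

At the critical exponent, any $\theta>0$ makes $E[N;N<\infty]$ finite. The $k$-th moment is finite if $\theta/\sigma$ exceeds the largest zero of the Hermite polynomial $He_{2k-1}$, and infinite if $\theta/\sigma$ is below that zero. For the second moment the dividing line is $\theta=\sqrt3\,\sigma$.

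Slower learning closes the window faster than any power.

**PROPOSITION 3.** *Under Assumptions 1 and 2, a contestable technology satisfying (9) with $0<\alpha<1/2$ has*
$$\lim_{t\to\infty}\frac{\log Q(t)}{t^{1-2\alpha}}=-\frac{\theta^2\alpha^2}{2(1-2\alpha)\sigma^2}.$$

*Proof.* Recall that $\theta^2/\sigma^2=a^2/v^*$.

STEP 1. *The upper bound.* Fix $0<a'<a$ and define
$$D_n=X_n-a'n^{-\alpha},\qquad u_n=a'\alpha n^{1-\alpha}/v^*.$$
For large $n$, (4) and (10) give $D_n\ge0$ on $\{N>n\}$. The increment of $-u_nD_n$ is
$$-(u_{n+1}-u_n)D_n-u_{n+1}\Delta X-(1+o(1))\frac{(a'\alpha)^2}{v^*}n^{-2\alpha}.$$
Since $u_{n+1}|\Delta X|\to0$ uniformly, (11) gives, on $\{N>n\}$,
$$\log E\,e^{-u_{n+1}\Delta X}\le\Big(\frac12+o(1)\Big)\frac{(a'\alpha)^2}{v^*}n^{-2\alpha}+Cn^{-2\alpha}D_n.$$
The last term is absorbed by $(u_{n+1}-u_n)D_n$, because $u_{n+1}-u_n$ has exact order $n^{-\alpha}$.

Consequently $\exp(I_n-u_nD_n)$, started at a fixed large time and stopped at $N$, is a supermartingale for a deterministic sequence
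$$I_n\sim\frac{(a'\alpha)^2}{2(1-2\alpha)v^*}\,n^{1-2\alpha}.$$
Its initial value is bounded uniformly in the rival. At abandonment, (4) and (10) give
$$u_ND_N\le(a-a'+o(1))\,a'\alpha N^{1-2\alpha}/v^*.$$
Optional stopping and Markov's inequality yield
$$\limsup\frac{\log Q(t)}{t^{1-2\alpha}}\le-\frac{(a'\alpha)^2}{2(1-2\alpha)v^*}+\frac{(a-a')a'\alpha}{v^*}.$$
Now let $a'\uparrow a$.

STEP 2. *The lower bound.* Fix a sequence of the rival in $\mathcal C$ and a small $\eta>0$. Choose $a''$ with $a<a''<a(1+\eta)^{1-\alpha}$, and put $t'=\lfloor(1+\eta)t\rfloor$.

Let $\tilde P$ make the first $t'$ outcomes independent, the $k$-th being high with probability
$$p_k=\begin{cases}1,&k\le n_0,\\ b+a''(1-\alpha)k^{-\alpha},&n_0<k\le t,\\ b,&t<k\le t'.\end{cases}$$
For large $n_0$, the mean of $S_n-nb$ is at least $a''n^{1-\alpha}$ whenever $n_0\le n\le t$. Lemma 1(b), (4), (10) and Hoeffding's inequality then give
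$$\tilde P(N\le t)\le\sum_{n>n_0}e^{-cn^{1-2\alpha}}\le\eta/2,$$
provided $n_0$ is large enough. Fix such an $n_0$.

In $\tilde P$-probability, $S_{t'}-t'b=(a''+o(1))t^{1-\alpha}$. By our choice of $a''$, this is below $t'(b_{t'}-b)-K$. The event $F=\{t<N\le t'\}$ thus has $\tilde P(F)\ge1-\eta$ for large $t$.

Take any $p$ within $1/t$ of $b+a''t^{-\alpha}$. The relative entropy of $\tilde P$ with respect to $P_p$ is
$$\mathcal D=O(1)+\frac{1+o(1)}{2v}\sum_{n_0<k\le t'}(p_k-p)^2=(1+o(1))\frac{(a'')^2}{2v}\Big(\frac{\alpha^2}{1-2\alpha}+\eta\Big)t^{1-2\alpha}.$$
Here we used $\int_0^1((1-\alpha)y^{-\alpha}-1)^2\,dy=\alpha^2/(1-2\alpha)$.

The inequality $\mathcal D\ge\tilde P(F)\log(1/P_p(F))-\log2$ bounds $P_p(F)$ from below. These values of $p$ have prior mass at least $c/t$. Integrating over them and letting $\eta\downarrow0$, we obtain
$$\liminf\frac{\log q(t)}{t^{1-2\alpha}}\ge-\frac{a^2\alpha^2}{2(1-2\alpha)v}.$$
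With positive probability $v$ is as close to $v^*$ as we wish. Fatou's lemma completes the proof. ∎

Taken together, the three propositions settle the question for power curves. For a contestable technology whose two returns fall short of their limits by $(\theta+o(1))n^{-\alpha}$, with $\theta,\alpha>0$,
$$E[N;\ N<\infty]<\infty\quad\text{if and only if}\quad\alpha\le\tfrac12.$$
The reason is that after $n$ adoptions the remaining uncertainty about merit is of order $n^{-1/2}$. An incumbent is well protected only if the improvement still ahead of it can offset bad news of that size.

## 5. CONCLUSION

We have shown that bounded increasing returns need not make the window narrow. Under independent priors with positive Lipschitz densities, a contestable technology whose learning curve satisfies (6) loses after more than $t$ adoptions with probability asymptotic to $\kappa/t$, where $\kappa>0$. The expected wait for a monopoly is then infinite, at every discount factor. Among power curves, the window narrows only when the exponent is at most $1/2$. Lasting protection comes from learning that is slow to be exhausted.

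The results have three limits. They concern reversals made by the decision-maker, and do not price an outside intervention. The upper bounds count adoptions rather than calendar time, and do not cover correlated priors. Finally, for curves that violate (6) while $r(n)=o(n^{-1/2})$, we prove $Q(t)=o(1/t)$ but do not decide whether the mean is finite.
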